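# Version Space Validation: Interpolators Differ, but Their Error Rates Agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classifiers over any features and any data distribution, we show that all but an exponentially small fraction of the classifiers that fit the training data have nearly the same out-of-sample error rate, up to a term for the examples very close to their decision boundaries. The term is negligible if new examples are not too close to the span of the training examples. Under conditions on the spectrum and tails of the features, the common error rate is also asymptotically nonrandom. This proves the concentration conjectured by Theisen, Klusowski, and Mahoney. Without the tail condition, their conjecture is false.

## I. Introduction

When a linear model has more features than training examples, many different classifiers fit the training data. These interpolators form the version space, and a Gibbs classifier draws one of them uniformly at random. The best and worst interpolators can have very different out-of-sample error rates. Our goal is to bound how much the error rate varies over the bulk of the version space.

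Theisen, Klusowski, and Mahoney [1] measured this variation on images, Gaussian mixtures, and random features, and found that it is small. Their Conjecture 1 says that for any feature map and data distribution, subject to unspecified regularity conditions, if the numbers of examples $n$ and features $N$ grow with $n/N\to\alpha\in(0,1)$, then the distribution of error rates over the version space almost surely collapses to a single critical value.

We supply regularity conditions and prove the collapse, for every $\alpha\in(0,1)$. If the critical value may depend on the training set, then very little regularity is needed. For example, take any distribution of feature vectors in the unit ball, add isotropic Gaussian noise of length about $n^{-0.49}$, and assign labels by any rule. Then almost all interpolators have almost the same error rate. A nonrandom critical value requires more, because one outlier can move the critical value from zero to one half or more.

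In contrast to earlier results, ours do not come from solving a model of the data. The main step shows that, for the purpose of validating a random interpolator's neighbors on the examples it classifies correctly, its own training examples are essentially as good as fresh ones. So nearby interpolators cannot be much worse than a random one. Convexity then shows that any two sizable parts of the version space contain nearby interpolators.

Section II discusses related work. Section III validates the neighbors of a fixed classifier, and Section IV extends this to a random interpolator. Section V bounds the spread of error rates for every distribution. Section VI removes the boundary term. Section VII shows when the critical value is nonrandom. Section VIII compares bounds, and Section IX lists questions that remain.

## II. Related Work

Statistical mechanics has long studied typical interpolators, mostly for features with independent coordinates [2]. Shcherbina and Tirozzi [3] and Talagrand [4] use convexity to prove concentration of overlaps for random patterns. Barbier et al. [5] determine Bayes-optimal error rates for independent features when the prior and label model are correct.

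Theisen et al. [1] prove concentration of the error rate when all pairs of examples have the same correlation. The closest later work is by Chen and El Alaoui [6]. For a Gaussian mixture model and a logistic model with Gaussian features, and for small enough $\alpha$, they prove a large deviation principle that implies exponential concentration. They identify the rate function and allow nonzero margins, which we do not.

We use several known techniques. Allowing some validations to fail, and bounding the fraction that do by Markov's inequality, is nearly uniform validation, as used for ensembles by Bax and Kooti [7]. Gaussian perturbation of a linear classifier comes from PAC-Bayes margin bounds [8]. The use of the Prékopa–Leindler inequality for concentration is due to Maurey [9]. We also use Harris's inequality [10] and reverse hypercontractivity [11], which we state where needed.

## III. Validation Near a Fixed Classifier

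Represent an example with features $\phi(x)\in\mathbb R^N$ and label $y\in\{-1,1\}$ by $z=y\phi(x)$. Let $D$ be the distribution of $z$. Classifier $\theta\in\mathbb R^N$ is correct on $z$ if $\langle\theta,z\rangle\ge0$, and its error rate is
$$\operatorname{err}(\theta)=D\{z:\langle\theta,z\rangle<0\}.$$

Let $S$ be $n$ examples drawn i.i.d. from $D$. The version space $P(S)$ is the convex cone of classifiers that are correct on all of $S$. Let $\gamma$ be standard Gaussian measure, and let $V(S)=\gamma(P(S))$. If $V(S)>0$, let $\mu_S$ be $\gamma$ conditioned on $P(S)$. Error rates depend only on direction, so this gives the same error rates as the uniform distribution over unit-length interpolators in [1]. If $V(S)=0$, let $\mu_S$ be the zero measure.

Fix a subspace $L$ of dimension $k$. It may depend on $D$ but not on $S$. Let $\|z\|_L=\operatorname{dist}(z,L)$. The subspace lets us set aside dominant directions. For a first reading, take $L=\{0\}$, so that $\|z\|_L$ is the Euclidean length $|z|$. Throughout, $0<\epsilon<1$, $\ell=\ln(32/\epsilon)$, and $\Phi$ is the standard normal distribution function.

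Fix a classifier $\theta$, a set of examples $G$, and $\rho,\eta>0$. Draw $m\ge\max(k,1)$ examples i.i.d. from $D$. Say that *validation fails* if some $\theta'$ with $|\theta'-\theta|\le\rho$ is correct on all drawn examples in $G$, and yet
$$D\{z\in G:\langle\theta',z\rangle<-\eta\|z\|_L\}\ge\epsilon. \tag{1}$$
We will show that
$$\Pr\{\text{validation fails}\}\le16\left(\frac{2em}{k}\right)^k\exp\left(\frac{8\ell\rho^2}{\eta^2}-\frac{m\epsilon}{8}\right), \tag{2}$$
where the $k$th power is one if $k=0$.

For $w\in L^\perp$ and $u\in L$, let
$$H_{w,u}=\{z\in G:\langle\theta+w+u,z\rangle<-\tfrac{\eta}{2}\|z\|_L\}.$$
Let $D_m$ be the empirical distribution. Call $w$ misvalidated if some $u$ has $D(H_{w,u})\ge7\epsilon/8$ and $D_m(H_{w,u})\le\epsilon/8$.

For fixed $w$, these sets are the negative sets of a fixed function plus a $k$-dimensional space of functions, so they have VC dimension at most $k$ [12]. For such a class, the relative deviation bound [13] and Sauer's lemma give
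$$\Pr\left\{\exists H: D(H)-D_m(H)>a\sqrt{D(H)}\right\}\le4(2em/k)^ke^{-ma^2/4}.$$
Take $a^2=\epsilon/2$. Then each $w$ is misvalidated with probability at most $p_0=4(2em/k)^ke^{-m\epsilon/8}$.

Let $\nu$ be the centered Gaussian on $L^\perp$ with variance $s^2=\eta^2/(8\ell)$ in each direction. Let $W$ be the set of misvalidated $w$. Then $E\,\nu(W)\le p_0$.

Suppose validation fails because of $\theta'=\theta+w_0+u$, where $w_0\in L^\perp$ and $u\in L$. Draw $g$ from $\nu$, and say that $z$ moves if $|\langle g,z\rangle|>\frac\eta2\|z\|_L$. Each $z$ moves with probability at most $e^{-\ell}=\epsilon/32$. By Markov's inequality, with probability at least $1/2$, the examples that move have mass at most $\epsilon/8$ under both $D$ and $D_m$.

Drawn examples that do not move are outside $H_{w_0+g,u}$. Examples counted in Inequality (1) that do not move are inside it. So $w_0+g\in W$ with probability at least $1/2$.

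The density of $w_0+g$ with respect to $\nu$ has second moment $e^{|w_0|^2/s^2}$. By Cauchy–Schwarz, $\nu(W)\ge\frac14e^{-\rho^2/s^2}$. By Markov's inequality, this has probability at most $4e^{\rho^2/s^2}p_0$, which is Inequality (2).

## IV. Validation with Training Examples

Inequality (2) requires $\theta$ to be independent of the examples. A random interpolator depends on them heavily. However, removing examples can only make validation more likely to fail, and we now show that the dependence is almost free for such events.

For each $\theta$, let $\mathcal B_\theta$ be a family of finite samples that is closed under removing examples, with membership jointly measurable. Let $T_\theta$ be a Poisson process with intensity $nD$, restricted to the examples on which $\theta$ is correct. *If $\Pr\{T_\theta\in\mathcal B_\theta\}\le\delta$ for every $\theta$, then*
$$E\,\mu_S\{\theta:S\in\mathcal B_\theta\}\le e\sqrt n\,\delta. \tag{3}$$

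To prove this, first replace $S$ by a Poisson process $T$ with intensity $nD$. Let $h(T)=1/V(T)\in[1,\infty]$. With the convention $0\cdot\infty=0$, the density of $\mu_T$ with respect to $\gamma$ is $\mathbf 1\{\theta\in P(T)\}h(T)$.

For fixed $\theta$, the event $\theta\in P(T)$ has probability $e^{-n\operatorname{err}(\theta)}$. Given that event, $T$ has the distribution of $T_\theta$. By Tonelli's theorem,
$$E\,\mu_T\{\theta:T\in\mathcal B_\theta\}=\int e^{-n\operatorname{err}(\theta)}\,E\big[\mathbf 1\{T_\theta\in\mathcal B_\theta\}\,h(T_\theta)\big]\,d\gamma(\theta). \tag{4}$$

Harris's inequality says that a bounded increasing function and a bounded decreasing function of a Poisson process have nonpositive covariance [10, Theorem 20.4]. The indicator is decreasing. The function $h$ is increasing, since adding examples shrinks the version space. Apply the inequality to truncations of $h$, and use monotone convergence. The right side of Equation (4) is then at most
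$$\delta\int e^{-n\operatorname{err}(\theta)}\,E\,h(T_\theta)\,d\gamma(\theta)=\delta\,E\,\mu_T(\mathbb R^N)\le\delta.$$

Finally, $T$ has exactly $n$ examples with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Given that event, it has the distribution of $S$. This proves Inequality (3).

## V. The Spread of Error Rates

Define the boundary term
$$b_\eta(\theta)=D\{z\notin L:|\langle\theta,z\rangle|\le\eta\|z\|_L\}.$$
Let $c=1/2500$.

**Theorem 1.** *Let $D$ and $N$ be arbitrary. Let $0<\eta\le1$, $k\le c\epsilon n/\ell$, and $r=c\eta^2\epsilon n/\ell$. With probability at least $1-47\sqrt n\,e^{-\epsilon n/64}$ over $S$, there is a number $a=a(S)$ such that*
$$\mu_S\big\{\theta:\operatorname{err}(\theta)\notin[a,\ a+\epsilon+b_\eta(\theta)]\big\}\le3e^{-r}. \tag{5}$$

For scale, $\langle\theta,z\rangle/|z|$ is standard normal before conditioning on $S$. The bound remains useful for any $\eta$ much larger than $n^{-1/2}$.

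To prove the theorem, let $\rho^2=8r$. Then $8\ell\rho^2/\eta^2=64c\epsilon n$. Since $\ell>3$,
$$k\ln\frac{2en}{k}\le\frac{c\epsilon n}{\ell}\ln\frac{2e\ell}{c\epsilon}\le5c\epsilon n.$$
Since $69c<1/32$, for $n/2\le m\le n$ the right side of Inequality (2) is at most
$$16e^{-\epsilon n/32}. \tag{6}$$

Let $\mathcal B_\theta$ be the samples for which validation fails, with $G$ the set of examples on which $\theta$ is correct. This family is closed under removing examples. A Poisson process with intensity $nD$ includes $\lceil n/2\rceil$ i.i.d. examples, except with probability $e^{-n/8}$. So Inequality (3) applies with $\delta=17e^{-\epsilon n/32}$.

Call $\theta$ *validated* if $S\notin\mathcal B_\theta$. By Markov's inequality, the classifiers that are not validated have $\mu_S$-measure at most $e^{-r}$, except with probability
$$17e\sqrt n\,e^{r-\epsilon n/32}\le47\sqrt n\,e^{-\epsilon n/64}.$$
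Fix a sample outside this exception. Assume $V(S)>0$ and $3e^{-r}<1$, since otherwise there is nothing to prove.

Next we show that sizable sets are close to each other. Let $A,B\subseteq P(S)$ be at distance at least $\rho$, and let $f$ be the density of $\mu_S$. For $\theta\in A$ and $\theta'\in B$, the midpoint is in $P(S)$, and
$$f\left(\frac{\theta+\theta'}2\right)\ge e^{\rho^2/8}\sqrt{f(\theta)f(\theta')}.$$
The Prékopa–Leindler inequality, applied to $f\mathbf 1_A$, $f\mathbf 1_B$, and $e^{-\rho^2/8}f$, gives
$$\mu_S(A)\,\mu_S(B)\le e^{-\rho^2/4}=e^{-2r}. \tag{7}$$

Let $a$ be the least number with $\mu_S\{\operatorname{err}\le a\}\ge2e^{-r}$. Then $\mu_S\{\operatorname{err}<a\}\le2e^{-r}$. Let $A$ be the validated interpolators with error rates at most $a$, so that $\mu_S(A)\ge e^{-r}$. By Inequality (7), all interpolators $\theta'$ outside a set of measure $e^{-r}$ are within distance $\rho$ of some $\theta\in A$.

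For such a pair, split the errors of $\theta'$ into three groups:

- Errors shared with $\theta$ have mass at most $a$.
- Other errors with $\langle\theta',z\rangle<-\eta\|z\|_L$ have mass at most $\epsilon$, because $\theta$ is validated.
- The remaining errors have mass at most $b_\eta(\theta')$.

So $\operatorname{err}(\theta')\le a+\epsilon+b_\eta(\theta')$, which completes the proof.

## VI. Removing the Boundary Term

The training examples do not constrain $\theta$ in directions orthogonal to their span. That leftover randomness keeps new examples away from the decision boundary. Define
$$\kappa(S,\sigma)=D\{z:\operatorname{dist}(z,\operatorname{span}S)<\sigma\|z\|_L\}.$$
This quantity does not depend on the labels.

**Theorem 2.** *Let $0<\sigma\le1$, $k\le c\epsilon n/\ell$, and $r=c\sigma^2\epsilon^3n/\ell$. With probability at least $1-63\sqrt n\,e^{-\epsilon n/64}$ over $S$, if $\kappa(S,\sigma)\le\epsilon$, then there is a number $a=a(S)$ such that*
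$$\mu_S\{\theta:\operatorname{err}(\theta)\notin[a,a+9\epsilon]\}\le5e^{-r}. \tag{8}$$

To prove this, apply Theorem 1 with $\eta=\sigma\epsilon$. It remains to show that $b_\eta\le8\epsilon$ outside a set of measure $2e^{-r}$.

Use the bound in Expression (6), with center $\theta=0$, $G=\mathbb R^N$, and $m=n$. If $\Delta$ is orthogonal to $S$, then both $\Delta$ and $-\Delta$ are correct on $S$. So, except with probability $16e^{-\epsilon n/32}$, every such $\Delta$ with $|\Delta|\le\rho$ has
$$D\{z:|\langle\Delta,z\rangle|>\eta\|z\|_L\}\le2\epsilon. \tag{9}$$

Under $\mu_S$, we can write $\theta=\theta_0+g$, where $\theta_0\in\operatorname{span}S$ and $g$ is an independent standard Gaussian on the orthogonal complement. Fix $\theta_0$. Then $\langle\theta,z\rangle$ is normal with standard deviation $\operatorname{dist}(z,\operatorname{span}S)$. For each $z\notin L$ that is not counted by $\kappa$,
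$$\Pr_g\{|\langle\theta,z\rangle|\le2\eta\|z\|_L\}\le\frac{4\eta}{\sigma\sqrt{2\pi}}\le2\epsilon.$$
So $E_g\,b_{2\eta}(\theta_0+g)\le3\epsilon$. The set $A$ of $g$ with $b_{2\eta}(\theta_0+g)\le6\epsilon$ therefore has probability at least $1/2$.

Inequality (7) also holds for an unconditioned Gaussian. So $g$ is within distance $\rho$ of a point of $A$, except with probability $2e^{-2r}$. For those $g$, Inequality (9) gives $b_\eta(\theta_0+g)\le8\epsilon$. Averaging over $\theta_0$ completes the proof.

## VII. A Nonrandom Critical Value

Now consider a sequence of distributions $D_n$ on $\mathbb R^N$, with $N=O(n)$. Say that an event has *overwhelming probability* if its failure probability is $O(n^{-j})$ for every $j$. Let $x_-=\max(-x,0)$. Rescaling examples does not change any error rates. Assume that, after some rescaling, the following hold for large $n$:

- **(a) Conditioning.** With overwhelming probability, the Gram matrix of $n+1$ examples has least eigenvalue at least one.
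- **(b) Few dominant directions.** For every $\beta>0$, there are a constant $B\ge1$ and subspaces $L_n$ of dimension at most $\beta n$ such that $D_n\{\|z\|_{L_n}>B\}\le\beta$.
- **(c) No outliers.** There is a constant $\zeta\in(0,1)$ such that, whenever $q>|\theta|/\sqrt n$ and $D_n\{\langle\theta,z\rangle<-q\}\le\zeta$, we have $E\exp(\zeta\langle\theta,z\rangle_-^2/q^2)\le2$.

**Theorem 3.** *Under (a), (b), and (c), there are nonrandom numbers $\epsilon_n^*$ with the following property. For every $\xi>0$ there is a $c_\xi>0$ such that, with overwhelming probability, $V(S)>0$ and*
$$\mu_S\{\theta:|\operatorname{err}(\theta)-\epsilon_n^*|>\xi\}\le e^{-c_\xi n}. \tag{10}$$

By the Borel–Cantelli lemma, Inequality (10) almost surely holds for all large $n$. The conditions do not relate $D_n$ to $D_{n+1}$, so $\epsilon_n^*$ need not converge. Along any subsequence on which it converges to some $\epsilon^*$, almost surely
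$$\mu_S\{\operatorname{err}\le u\}\to\mathbf 1\{u\ge\epsilon^*\}\quad\text{for all }u\ne\epsilon^*.$$
This is the step function in the conjecture of [1].

To prove the theorem, let $M(S)$ be the least median of the error rate under $\mu_S$, or one if $V(S)=0$. Let $\epsilon_n^*$ be a median of $M(S)$ over samples. Fix $\epsilon$.

By (b), choose $L$ with $k\le c\epsilon n/(2\ell)$ and $D_n\{\|z\|_L>B\}\le\epsilon/2$. Let $\sigma=1/B$, and let $r$ be as in Theorem 2, so that $r$ is proportional to $n$. By (a), a new example is at distance at least one from $\operatorname{span}S$ with overwhelming probability. By Markov's inequality, $\kappa(S,\sigma)\le\epsilon$ with overwhelming probability.

Form $R$ by deleting each example of $S$ independently with probability $t\in(0,1/4]$. Appendix A shows that there is a constant $C$, which does not depend on $t$, such that with overwhelming probability
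$$V(S)\ge\tfrac14e^{-Ctn}\,V(R)>0. \tag{11}$$
Choose a constant $t$ with $Ctn\le r/4$.

With overwhelming probability, $|R|\ge n/2$. Also, $\kappa(R,\sigma)\le\kappa(S,\sigma)$. Apply Theorem 2 to $R$, conditioned on its size. It gives an interval $I(R)$ of length $9\epsilon$ with $\mu_R\{\operatorname{err}\notin I(R)\}\le5e^{-r/2}$. The version space of $S$ is a part of the version space of $R$, so for large $n$,
$$\mu_S\{\operatorname{err}\notin I(R)\}\le5e^{-r/2}\,\frac{V(R)}{V(S)}\le20e^{-r/4}<\frac12.$$
Thus $M(S)\in I(R)$ with overwhelming probability.

Form $S'$ by replacing the deleted examples with fresh ones. Then $(R,S')$ has the same distribution as $(R,S)$. So
$$p_n=\Pr\{|M(S)-M(S')|>9\epsilon\}$$
is $O(n^{-j})$ for every $j$.

Reverse hypercontractivity [11] says that if $S'$ resamples each coordinate of an i.i.d. sequence $S$ independently with probability $t$, then for any events $\mathcal A$ and $\mathcal A'$,
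$$\Pr\{S\in\mathcal A,\ S'\in\mathcal A'\}\ge\big(\Pr\{S\in\mathcal A\}\Pr\{S\in\mathcal A'\}\big)^{2/t}.$$
(This is the two-function form with both exponents $t/2$, which applies because $1-t\le(1-t/2)^2$. It extends from finite spaces by approximation.)

Take $\mathcal A=\{M\le\epsilon_n^*\}$ and $\mathcal A'=\{M>\epsilon_n^*+9\epsilon\}$, and treat the lower tail in the same way. Then
$$\Pr\{|M(S)-\epsilon_n^*|>9\epsilon\}\le4p_n^{t/2}.$$
Since $t$ is constant, this is also $O(n^{-j})$ for every $j$.

Finally, apply Theorem 2 to $S$. For large $n$, its interval contains $M(S)$. So, with overwhelming probability, all but a fraction $5e^{-r}$ of interpolators have error rates within $18\epsilon$ of $\epsilon_n^*$. Since $\epsilon$ was arbitrary, this proves the theorem.

**Condition (c) cannot be dropped.** Let $n/N\to\alpha\in(0,1)$, and let $e_1$ be the first coordinate vector. Let $z=Ye_1+g$, where $g\sim\mathcal N(0,I/N)$ and, independently, $Y=-n$ with probability $1/n$ and $Y=1$ otherwise. After a constant rescaling, (a) holds by the argument in Appendix B, and (b) holds with $L=\operatorname{span}(e_1)$. On examples with $Y=1$, the error rate is $\Phi(-\sqrt N\theta_1/|\theta|)$.

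With probability tending to $1-1/e$, the sample has an example with $Y=-n$ and $|g|\le2$. Then every interpolator has $\theta_1\le2|\theta|/n$, so every nonzero interpolator has error rate at least $1/2-o(1)$.

With probability tending to $1/e$, all examples have $Y=1$. Condition on this event. For large $n$, the set $\{\theta_1\ge4\sqrt{\ln n},\ |\theta|\le2\sqrt N\}$ has $\gamma$-measure at least $n^{-9}$. Each of its members errs on an example with probability at most $n^{-2}$. By Markov's inequality, $V(S)\ge n^{-9}/2$ with probability at least $1-2/n$. The interpolators with error rates above $\epsilon+1/n$ have expected $\gamma$-measure at most $e^{-\epsilon n}$. So their $\mu_S$-measure tends to zero in probability, for every $\epsilon>0$.

The error rates collapse to zero in one case and are at least $1/2-o(1)$ in the other. Hence no nonrandom critical value exists, even along a subsequence.

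## VIII. Comparing Bounds

For unit-length examples, Gaussian concentration alone gives a bound on the spread. The error rate, smoothed over a margin $\eta$, has Lipschitz constant of order $\sqrt\lambda/\eta$, where $\lambda$ is the top eigenvalue of $E\,zz^\top$. This gives an exponent of order $\eta^2\epsilon^2/\lambda$. It is effective for nearly isotropic features, but it does not grow with $n$ if one direction carries a constant share of the second moment. The exponent in Inequality (5) has order $\eta^2\epsilon n/\ell$, whatever the spectrum.

Appendix B checks our conditions in the following cases, for every $\alpha\in(0,1)$.

- **Arbitrary features with slight noise.** Let $\phi=\phi_0+\tau g/\sqrt N$, where $|\phi_0|\le1$, $g$ is an independent standard Gaussian, and $\tau\le1$. Let the labels be arbitrary. Then Theorem 2 applies with $\sigma$ proportional to $\tau$. If $\tau\sqrt n\to\infty$, the error rates almost surely collapse around $M(S)$. For constant $\tau$, with overwhelming probability, 99% of them lie in an interval of length $O((\ln n/n)^{1/3})$.
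- **Random ReLU features.** Suppose that, with probability tending to one, a new input makes at least a constant angle with the span of the training inputs. Then Theorem 2 applies with constant $\sigma$, with probability tending to one.
- **Gaussian models.** Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$, with $\lambda_{\lceil\beta N\rceil}=O(\lambda_{\lceil(1-\beta)N\rceil})$ for each $\beta\in(0,1/2)$. This allows any power law, or $o(N)$ spikes of any size. Call the spectrum flat if $\lambda_1=O(\lambda_{\lceil N/2\rceil})$. Theorem 3 applies to the mixture $z\sim\mathcal N(v,\Sigma)$ if the spectrum is flat or $v^\top\Sigma^{-1}v$ is bounded. It applies to features $\mathcal N(0,\Sigma)$, with any label rule, if the spectrum is flat or the conditional label probabilities are bounded away from zero.

By comparison, the result in [1] requires equal correlations, and the result in [6] covers two specific models with small $\alpha$.

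## IX. Discussion

When Theorem 2 applies, one random interpolator is representative: its error rate is close to that of the Gibbs classifier and to that of almost every other interpolator. The example in Section VII shows that it need not be representative of what another training set would produce.

Our results do not compute the critical value, and they allow a small fraction of interpolators to be much better or worse than it. So they do not determine the error rate of a particular interpolator, such as the one with maximum margin.

Three questions remain. We do not know whether the width $n^{-1/3}$ can be improved to $n^{-1/2}$. We do not know whether error rates collapse in probability around $M(S)$ with no control of the boundary term at all. And Inequality (3) holds for any hypothesis class and prior, since its proof uses only that version spaces shrink, so it would be interesting to find nonlinear classes that have a substitute for Inequality (7).

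## Appendix

### A. How to Bound the Volume Ratio

We prove Inequality (11). Let $J$ index the deleted examples. With overwhelming probability, $|J|\le2tn$, and hence $|R|\ge n/2$. Condition on such a $J$.

First we bound the negative margins of the deleted examples. Apply Inequality (2) to $R$, with center $0$, $G=\mathbb R^N$, $\rho=2\sqrt N$, and $\zeta/2$ in place of $\epsilon$. Take $L$ and $B$ from (b), with a small enough constant $\beta\le\zeta/2$, and take $\eta$ to be a large enough constant. Since $N=O(n)$, the failure probability is exponentially small.

Let $q$ be a constant that exceeds both $\eta B$ and $2\sqrt{N/n}$. If validation does not fail, then every $\theta\in P(R)$ with $|\theta|\le2\sqrt N$ has $D_n\{\langle\theta,z\rangle<-q\}\le\zeta$. The deleted examples are independent of $R$. So, for each such $\theta$, (c) and Markov's inequality give
$$\Pr\Big\{\sum_{i\in J}\langle\theta,z_i\rangle_-^2>3q^2tn/\zeta\ \Big|\ R\Big\}\le2^{2tn}e^{-3tn}\le e^{-tn}.$$

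Since $P(R)$ is a cone, $|\theta|^2$ has mean $N$ under $\mu_R$. So $\mu_R\{|\theta|\le2\sqrt N\}\ge3/4$. Apply Markov's inequality to the measure of the classifiers that violate the bound on the sum. Except with probability $4e^{-tn}$,
$$\mu_R\Big\{\sum_{i\in J}\langle\theta,z_i\rangle_-^2\le3q^2tn/\zeta\Big\}\ge\frac12. \tag{12}$$

By (a), we may assume that the Gram matrix $K$ of $S$ satisfies $K\succeq I$. Then the examples are linearly independent, so $V(S)>0$. Let $z_i^*$ be the dual basis in $\operatorname{span}S$, so that $\langle z_i^*,z_j\rangle=\mathbf 1\{i=j\}$. Its Gram matrix is $K^{-1}\preceq I$, so $\sum_{i\in J}z_i^*z_i^{*\top}\preceq I$. We can therefore write a standard Gaussian as
$$\theta=w+\sum_{i\in J}g_iz_i^*,$$
where the $g_i$ are independent standard normals and $w$ is an independent Gaussian vector.

The constraints from $R$ involve only $w$. So under $\mu_R$, the $g_i$ are still standard normal and independent of $w$. For $i\in J$, we have $\langle\theta,z_i\rangle=\langle w,z_i\rangle+g_i$. Hence
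$$\frac{V(S)}{V(R)}=E_{\mu_R}\prod_{i\in J}\Phi(\langle w,z_i\rangle).$$

With probability at least $1/4$, the event in Inequality (12) holds and $\sum_i g_i^2\le8tn$. In that case, $\sum_{i\in J}\langle w,z_i\rangle_-^2\le(6q^2/\zeta+16)tn$. Also,
$$\Phi(x)\ge\frac{e^{-(x_-+1)^2/2}}{\sqrt{2\pi}}\ge e^{-2-x_-^2}.$$
This gives Inequality (11) with $C=20+6q^2/\zeta$.

### B. Checking the Conditions

*Slight noise.* Take $L=\{0\}$. For any $S$, project a new example onto the orthogonal complement of $\operatorname{span}S$. The length of the projection is $\tau/\sqrt N$ times a noncentral chi variable with at least $N-n$ degrees of freedom. So, except with exponentially small probability, it is at least $\tau\sqrt{1-\alpha}/2$, and $|z|\le3$. Take $\sigma=\tau\sqrt{1-\alpha}/6$. The failure probability in Theorem 2 is summable over $n$, which gives almost sure collapse.

*ReLU features.* Let $\phi_j(x)=\max(\langle u_j,x\rangle,0)$, with independent standard Gaussian $u_j$, and scale the inputs to unit length. Suppose that $x$ is at distance $\tau\ge\tau_0>0$ from the span of the training inputs. Condition on the inputs and on the projections of the $u_j$ onto that span. This fixes the projection $Q$ onto the orthogonal complement of the training features. It leaves $\phi_j(x)=\max(a_j+\tau g_j,0)$, with independent standard normal $g_j$.

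The $a_j$ are independent centered normals with variance at most one. So, with probability tending to one, all but $(1-\alpha)N/4$ of them are bounded by a constant. The corresponding features have conditional variance at least some constant $v_0>0$. For large $n$,
$$E|Q\phi|^2\ge\sum_jQ_{jj}\operatorname{Var}\phi_j\ge v_0(1-\alpha)N/2.$$
Since $|Q\phi|$ is 1-Lipschitz in $g$, its variance is at most one. So, with probability tending to one, it is at least a constant times $\sqrt N$, while $|\phi|\le2\sqrt N$. Thus, with $L=\{0\}$, $E\,\kappa(S,\sigma)\to0$ for some constant $\sigma$.

*Gaussian models.* Let $v=0$ for centered features. Conditions (a) and (b) are unaffected by changing the signs of examples. Let $j=\lceil(1+\alpha)N/2\rceil$, and rescale so that $N\lambda_j$ is a large constant.

For (a), project the examples onto the part of the top $j$-dimensional eigenspace that is orthogonal to $v$. This shows that, up to signs, the Gram matrix dominates $\lambda_jXX^\top$, where $X$ is an $(n+1)\times(j-1)$ standard Gaussian matrix. The least singular value of $X$ is at least $\sqrt{j-1}-\sqrt{n+1}-s$, except with probability $e^{-s^2/2}$ [14]. Take $s$ to be a small multiple of $\sqrt N$.

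For (b), let $L$ be spanned by $v$ and the top $\lfloor\beta n\rfloor-1$ eigenvectors. Then $E\|z\|_L^2\le N\lambda_{\lfloor\beta n\rfloor}=O(1)$. Apply Markov's inequality.

For (c), let $s^2=\theta^\top\Sigma\theta$, and suppose that $q>|\theta|/\sqrt n$ and $D_n\{\langle\theta,z\rangle<-q\}\le\zeta\le1/2$. For the mixture, this implies $\langle\theta,v\rangle\ge-q$. So in both models, $\langle\theta,z\rangle_-\le q+s|g|$ for a standard normal $g$. It suffices to show that $s=O(q)$, since (c) then holds for small enough $\zeta$.

If the spectrum is flat, then $s=O(|\theta|/\sqrt n)=O(q)$. In the other two cases, for $\theta\ne0$, $D_n\{\langle\theta,z\rangle<-s\}$ is at least a positive constant. The constant is $\Phi(-1-C_0)$ if $v^\top\Sigma^{-1}v\le C_0^2$, and it is $2p\,\Phi(-1)$ if each label always has conditional probability at least $p$. Choosing $\zeta$ below that constant forces $s<q$.
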